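# The price of unknown Lipschitz constants in derivative-free constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

DIRECT-type methods are designed to work without Lipschitz constants. We study what this costs when general constraints are present. Consider a feasible Lipschitz problem on a box, for which $N$ evaluations suffice to certify accuracy $\delta$ given Lipschitz constants overestimated by a factor two. Withhold the constants of the objective and of $p$ of the $m$ constraints. For fixed dimension and fixed $p$, we give a partition algorithm that reaches accuracy $2\delta$ within $N^{e_p}$ evaluations, up to logarithmic factors, where
$$e_0,e_1,e_2,\ldots=\tfrac32,\ 2,\ \tfrac52,\ \tfrac{17}6,\ \tfrac{28}9,\ldots\qquad\text{and}\qquad e_p=\sqrt p+O(1).$$
The exponent is optimal in the worst case, even for randomized methods, if $p<m$ or $p=m=1$. If $p=m\ge2$, the optimal exponent lies between $e_{m-1}$ and $e_m$. The same algorithm needs $O(N\log^{p+1}(1/\delta))$ evaluations, and this overhead is optimal for every $p\le m$. In contrast, methods that see two constraints only through a fixed norm of their violations need exponentially many evaluations in $N$ in the worst case.

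**Keywords.** Global Optimization, Derivative-Free Optimization, DIRECT-type Algorithm, Evaluation Complexity

## 1 Introduction

We consider the global solution of
$$\min\{f(x):\ x\in\mathcal D=[0,1]^n,\ \ g_j(x)\le0\ \text{ or }\ g_j(x)=0,\ \ j=1,\dots,m\},\tag{1}$$
where each of the $m\ge1$ constraints is an inequality or an equality. The functions are Lipschitz continuous, and one evaluation returns all their values at a point. We ask how many more evaluations are needed when Lipschitz constants are not available.

Under bound constraints alone, the DIRECT algorithm [9] tries all values of the constant together. Related methods have rate guarantees [2, 12], and those of [2] lose only logarithmic factors against the standard bounds for known smoothness. When the constant is known, the cost of certifying a solution has been characterized for each function [1, 7, 15]. In stochastic convex optimization, the loss caused by unknown parameters is studied in [3] as the *price of adaptivity*.

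General constraints have been handled by auxiliary or penalty functions [5, 8], and by estimating one constant per constraint [13]. Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi [4] merge the constraints into a feasibility measure $w$, and select boxes first by $w$ and then by $f$. They prove convergence in three cases: estimates are available for the constants of both functions, of $w$ only, or of neither. These results are asymptotic and do not measure what the missing information costs. We know of no earlier matching bounds on this cost for problem (1).

Let $N$ be the least number of evaluations that certifies accuracy $\delta$ when overestimates of all constants are known (Definition 1). Suppose that the constants of $f$ and of $p$ constraints are withheld. For fixed $n$ and $p$, we provide

(i) an algorithm that reaches accuracy $2\delta$ within $N^{e_p}$ evaluations, up to logarithmic factors;

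(ii) lower bounds with the same exponent when $p<m$ or $p=m=1$, and with exponent $e_{m-1}$ when $p=m\ge2$.

Viewing $w$ as a single constraint, the three cases of [4] thus have worst-case costs $N$, $N^{3/2}$ and $N^2$, up to logarithmic factors. One constraint already makes the price polynomial. Further constraints raise the exponent only like $\sqrt p$, because searches with different trial constants must share most of their evaluations.

Section 2 defines the benchmark and states the main theorem. Section 3 describes and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 treats aggregated constraints. Section 6 contains concluding remarks.

We end with some notation. We write $\|\cdot\|$ for the maximum norm and $a^+=\max\{a,0\}$. The violation $v_j$ is $g_j^+$ for an inequality and $|g_j|$ for an equality. Problem (1) is assumed feasible, with optimal value $f^*$. The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $n$ and $p$. Finally, $\gamma_0=0$ and
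$$\gamma_d=\sum_{i=1}^d(1+\gamma_i-\gamma_d)^+\quad(d\ge1),\qquad e_0=\tfrac32,\qquad e_p=1+\gamma_p\quad(p\ge1).\tag{2}$$
The equation determines $\gamma_d$ uniquely, and gives $\gamma_1,\gamma_2,\ldots=1,\frac32,\frac{11}6,\frac{19}9,\ldots$

## 2 The partition-based approach

A positive vector $L=(L_0,\dots,L_m)$ is *valid* if $f$ is $L_0$-Lipschitz and each $g_j$ is $L_j$-Lipschitz. An *instance* consists of a problem (1), a valid $L$ and a resolution $\delta\in(0,1/3)$.

**Definition 1** *A point $x$ is a* $\delta$-solution *if*
$$f(x)\le f^*+L_0\delta,\qquad v_j(x)\le L_j\delta\quad(j=1,\dots,m).\tag{3}$$
*A finite set $\mathcal S\subset\mathcal D$ is a* certificate *if some $\hat x\in\mathcal S$ satisfies (3) for every feasible problem that agrees with the given one on $\mathcal S$ and for which $2L$ is valid. We denote by $N$ the least size of a certificate.*

Every method that knows the overestimates $2L$ and stops with a guaranteed $\delta$-solution uses at least $N$ evaluations. A margin between the true and the known constants is also used in [1].

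The methods we study receive only $\delta$ and $L_{p+1},\dots,L_m$, where $0\le p\le m$. They choose points sequentially, possibly at random. We denote by $T$ the number of evaluations up to the first $2\delta$-solution.

**Theorem 1** *Fix $n\ge1$ and $p\ge0$, and let $m\ge\max\{1,p\}$.*

*i) On every instance, the deterministic algorithm of Section 3 satisfies*
$$T\lesssim\min\{N^{e_p}\log^{p+3}(2N),\ N\log^{p+1}(1/\delta)\}.$$

*ii) Let $p<m$ or $p=m=1$. For every method and every sufficiently large $N_0$, some instance has $N\le N_0$ and $\mathbb E\,T\gtrsim(N_0/\log N_0)^{e_p}$.*

*iii) For every method and every sufficiently small $\delta$, some instance with resolution $\delta$ has $\mathbb E\,T\gtrsim N\log^{p+1}(1/\delta)$.*

Withholding a further constant cannot help a method. Hence, for $p=m$, point ii) gives the lower exponent $e_{m-1}$.

To *divide* a cube means to split it into $3^n$ equal cubes and evaluate their centers. The cubes obtained recursively from $\mathcal D$, including $\mathcal D$, are called *cells*. A cell $X$ of depth $k(X)$ has side $r(X)=3^{-k(X)}$, and $f(X)$, $v_j(X)$ denote values at its center. Put $H=\lceil\log_3(1/\delta)\rceil$, so that $r(X)>\delta$ exactly when $k(X)<H$.

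The next result adapts the covering and integral estimates of [1, 7] to constraints.

**Proposition 1** *i) Let $\mathcal S$ be a smallest certificate, with point $\hat x$, and put*
$$t=f(\hat x)-L_0\delta,\qquad\Delta=\max\{(f-t)/L_0,\ v_1/L_1,\dots,v_m/L_m\}.$$
*Call a cell $X$* active *if $\min_X\Delta\le6r(X)$. There are at most $44^nN$ active cells. In particular, $H\le44^nN$.*

*ii) With*
$$\Delta^*=\min\big\{1,\ \max\{\delta+(f-f^*)/L_0,\ v_1/L_1,\dots,v_m/L_m\}\big\},$$
*we have $N\le1+7^n\int_{\mathcal D}\Delta^*(x)^{-n}dx$.*

**Proof.** Both $\Delta$ and $\Delta^*$ are 1-Lipschitz.

Point i). Suppose that $y\in\mathcal D$ satisfies $\Delta(x)<2\|x-y\|$ for all $x\in\mathcal S$. Replace $f$ by $\max_{x\in\mathcal S}\{f(x)-2L_0\|\cdot-x\|\}$, and treat each inequality function likewise. Replace each equality function by a $2L_j$-Lipschitz extension [11] of its values on $\mathcal S$ and of the value $0$ at $y$. The data on $\mathcal S$ are unchanged, while $y$ is now feasible with objective value below $t$. This contradicts Definition 1.

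Thus the closed balls with centers $x\in\mathcal S$ and radii $\Delta(x)/2$ cover $\mathcal D$. Those of positive radius suffice, since their union is closed and misses at most finitely many points.

On the ball of $x$ we have $\Delta\ge\Delta(x)/2$, and on an active cell $X$ we have $\Delta\le7r(X)$. So an active cell meeting this ball has side at least $\Delta(x)/14$, and there are finitely many active cells. The parent of an active cell is active. Dividing all active cells therefore produces a partition, which has more members than there are active cells.

Each member meeting the ball of $x$ has side at least $\Delta(x)/42$, so it contains a cube of exactly this side that meets the ball. By volume, there are at most $44^n$ such members. Finally, $\Delta(\hat x)=\delta$, so the cells of depth less than $H$ that contain $\hat x$ are active.

Point ii). The function $\Delta^*$ is positive. Choose a maximal family of disjoint closed balls with centers $x\in\mathcal D$ and radii $\Delta^*(x)/6$. Each contributes at least $7^{-n}$ to the integral.

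Every $y$ has a center $x$ with $6\|x-y\|\le\Delta^*(x)+\Delta^*(y)$, and hence $2\|x-y\|<\Delta^*(x)$. In any problem with constants $2L$ and the same data at $x$, the point $y$ is therefore infeasible or has value above $f^*-L_0\delta$. The centers, together with a global minimizer, form a certificate. $\square$

### 2.1 Using a trial vector of constants

A *trial vector* is $\lambda=(\lambda_0,\dots,\lambda_p)$, where each component is an integer power of $3$ or is $\infty$.

**Definition 2** *A cell $X$ is* admissible *for $\lambda$ if $k(X)<H$ and*
$$v_j(X)\le\lambda_jr(X)\quad(1\le j\le p),\qquad v_j(X)\le2L_jr(X)\quad(j>p).$$
*Cells are ordered by increasing* key *$f(X)-\lambda_0r(X)$. If $\lambda_0=\infty$, they are ordered by increasing depth and then by $f$. Ties are broken by one fixed order.*

The following procedure tests feasibility first and the objective second, as in [4].

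> **Run$(\lambda,K)$**
>
> Start from the partition $\{\mathcal D\}$. Repeatedly divide the first admissible cell of the current partition. Stop after $K$ divisions, or when no cell is admissible.

Let $\lambda_j^*$ be the power of $3$ with $2L_j\le\lambda_j^*<6L_j$.

**Proposition 2** *If $K>44^nN$, then Run$(\lambda^*,K)$ evaluates a $2\delta$-solution.*

**Proof.** While the partition has a cell of side $r>\delta$ containing $\hat x$, the center of that cell satisfies $\Delta\le2r$. The cell is thus admissible, with key at most $t$. It follows that the selected cell is active. By Proposition 1, this cannot last for $K$ divisions.

So a cell containing $\hat x$ reaches side at most $\delta$. Its center satisfies $\Delta\le2\delta$, and $t\le f^*$. $\square$

## 3 Problems with unknown Lipschitz constants

The algorithm executes many runs. Each run has its own partition, but evaluations are stored and never repeated. Sharing evaluations among differently tuned searches appears in [6]; our task is to bound the size of their union.

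Let $M_0$ be the largest slope $|f(x)-f(y)|/\|x-y\|$ observed so far, initially $0$. For $1\le j\le p$, let $M_j$ be the largest of all observed slopes and values of $v_j$. Since (1) is feasible and $\mathcal D$ has diameter one, $M_j\le L_j$ at all times.

> **Shared Partition Algorithm**
>
> **Step 0:** evaluate the center of $\mathcal D$ and set $K=H$.
>
> **Step 1:** set $\Gamma_0=\dots=\Gamma_p=\{\infty\}$. Perform $p+2$ *rounds* of Steps 2 and 3. Then double $K$ and repeat Step 1.
>
> **Step 2:** add to each $\Gamma_j$ the powers of $3$ in $[M_j,M_j/\delta]$. Set $\mathcal P=\Gamma_0\times\dots\times\Gamma_p$.
>
> **Step 3:** while $\mathcal P\ne\emptyset$, perform the following *phase*.
>
> - Let $\mu_j$ be the $\lceil|\mathcal P|/(2p+2)\rceil$-th smallest $j$-th component of the vectors in $\mathcal P$, counted with multiplicity.
> - Execute Run$(\lambda,K)$ for all $\lambda\in\mathcal P$ with $\lambda\ge\mu$, and then delete these vectors.
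> - If $2M_j>\mu_j$ for some $j$, at the start or after a division, interrupt the phase. In that case delete instead all $\lambda$ with $\lambda_j\le\mu_j$.

**Proposition 3** *For each budget $K$:*

*i) the algorithm performs $\lesssim\log K$ phases and $\lesssim KH^{p+1}$ evaluations;*

*ii) it evaluates every point evaluated by Run$(\lambda^*,K)$.*

**Proof.** Point i). Each round starts with $|\mathcal P|\lesssim H^{p+1}$. A completed phase deletes at least half of $\mathcal P$, and an interrupted phase at least a fraction $1/(2p+2)$. Both bounds follow, since $2\le H\le K$.

Point ii). In a given round, put $\lambda_j'=\lambda_j^*$ if $\lambda_j^*\in\Gamma_j$, and $\lambda'_j=\infty$ otherwise. Since $\lambda_j'\ge2M_j$, no interruption deletes $\lambda'$, so its run is completed.

Suppose this run differs from that of $\lambda^*$. At the first difference, one of two things happens.

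- For some $j\ge1$ with $\lambda_j'=\infty$, a cell has $v_j(X)>\lambda_j^*r(X)>\lambda_j^*\delta$.
- We have $\lambda_0'=\infty$, and two admissible cells of different sizes are ordered differently. Their objective values then differ by at least $\lambda_0^*\delta$.

In either case $M_j\le\lambda_j^*\le M_j/\delta$ from then on, for some $j$ with $\lambda_j^*\notin\Gamma_j$. The next round adds $\lambda_j^*$ to $\Gamma_j$. So the two runs differ in at most $p+1$ rounds. $\square$

### 3.1 The exponent

Given $z_1,\dots,z_d$, split $\{1,\dots,d\}$ into consecutive blocks. Assign to a block $\{l'+1,\dots,l\}$ the cost
$$z_l+\sum_{i=l'+1}^l(z_l-z_i),$$
and to the splitting the sum of its block costs. Minimizing this sum is a lot-sizing problem [14]. We analyze it with a randomly shifted grid, a device used for inventory problems in [10].

**Proposition 4** *Let $d\ge1$.*

*i) We have $0<\gamma_{d+1}-\gamma_d\le1/2$ and $|\gamma_d-\sqrt d|\le2/3$.*

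*ii) If $z_d=1$, some splitting has cost at most $\gamma_d$.*

*iii) There are numbers $0<z_1\le\dots\le z_d=1$ and indices $i<l(i)\le d$, for $1\le i<d$, such that*
$$\sum_{i=1}^j(z_{l(i)}-z_j)^+=z_j\quad(1\le j<d),\qquad1+\sum_{i=1}^{d-1}(z_{l(i)}-z_i)=\gamma_d.\tag{4}$$

**Proof.** The number $\gamma_{l+1}$ is the zero of the decreasing function $y\mapsto1+\sum_{i=1}^l(1+\gamma_i-y)^+-y$. By induction, this function equals $1$ at $\gamma_l$ and $-\gamma_l$ at $\gamma_l+1$. Hence $0<\gamma_{l+1}-\gamma_l\le1$.

Point ii). Let $U$ be uniform on $[0,1)$. Call $l\in\{0,\dots,d-1\}$ a *cut* if $[\gamma_l,\gamma_{l+1})$ meets $U+\mathbb Z$, and make $d$ a cut as well. Since $0$ is always a cut, the cuts define a splitting.

Let $\chi_l$ indicate a cut at $l$, and let $A_l$ be the distance from $l$ to the last cut strictly before it. Then $A_l$ counts the $i\in\{1,\dots,l\}$ for which $[\gamma_i,\gamma_l)$ misses $U+\mathbb Z$. So $\mathbb EA_l=\gamma_l$ by (2).

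For $1\le l<d$ we have $A_{l+1}=A_l+1-A_l\chi_l$ and $\mathbb E\chi_l=\gamma_{l+1}-\gamma_l$. Consequently
$$\mathbb E[(A_l+1)\chi_l]=1.\tag{5}$$
The cost of the splitting is $\sum_{l=1}^d[(A_l+1)\chi_l-1]z_l$, and its expectation is therefore $\gam_d$ with $\gam_d:=\gamma_d$.

Point i). Since $A_l\ge1$ and $d$ is arbitrary, (5) bounds the increments by $1/2$. Moreover,
$$\int_0^d(1+\sqrt y-\sqrt d)^+dy=\sqrt d-\tfrac13.$$
The integrand increases from $0$ to $1$, so $\sum_{i=1}^d(1+\sqrt i-\sqrt d)^+$ lies in $[\sqrt d-\frac13,\sqrt d+\frac23]$.

At a first index $d$ with $\gamma_d-\sqrt d>2/3$, we would have $\gamma_i-\gamma_d\le\sqrt i-\sqrt d$ for all $i\le d$. This contradicts (2). The lower bound follows in the same way.

Point iii). Put $l(i)=\max\{l\le d:\gamma_l\le\gamma_i+1\}$ and $I_j=\{1\le i\le j:l(i)>j\}$. Note that $j\in I_j$. Starting from $z_d=1$, define $z_j>0$ backwards by
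$$z_j=\sum_{i\in I_j}(z_{l(i)}-z_j).$$
Clearly $z_{d-1}<1$. Let $j<d-1$ and assume $z_{j+1}\le\dots\le z_d$. Every $i\in I_j\setminus I_{j+1}$ has $l(i)=j+1$, so
$$\sum_{i\in I_j}(z_{l(i)}-z_{j+1})\le\sum_{i\in I_{j+1}}(z_{l(i)}-z_{j+1})=z_{j+1}.$$
Thus $z_j\le z_{j+1}$. This proves monotonicity, and with it the first identity in (4).

Now let $l'<l$ be consecutive cuts, and let $u$ be the point of $U+\mathbb Z$ in $[\gamma_{l'},\gamma_{l'+1})$. If $l<d$, then $u+1\in[\gamma_l,\gamma_{l+1})$. Hence $l(i)\le l$ for $i\le l'$, and $l(i)\ge l$ for $l'<i\le l$. By the first identity, the block costs $\sum_{l'<i\le l}(z_{l(i)}-z_i)$.

If $l=d$, then $u+1\ge\gamma_d$, so $l(i)=d$ for $l'<i<d$. The block costs $1+\sum_{l'<i<d}(z_{l(i)}-z_i)$.

Every splitting that occurs therefore costs $1+\sum_{i<d}(z_{l(i)}-z_i)$. The expected cost is $\gamma_d$, which gives the second identity. $\square$

In particular, $e_p=\max\{1+\gamma_p,\gamma_{p+2}\}$ for all $p\ge0$.

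### 3.2 Counting shared evaluations

Fix a phase, and disregard the division that interrupts it, if there is one. Let $\mathcal X$ be the set of cells divided by its runs, which we may assume nonempty. It contains all ancestors of its members.

For the analysis, replace $\infty$ by a power of $3$ so large that the phase is unchanged. Then rescale the functions and trial vectors so that $\mu=(1,\dots,1)$. On the centers of $\mathcal X$, the functions $f,v_1,\dots,v_p$ are now $\frac12$-Lipschitz, and $v_1,\dots,v_p\le1$. All trial components used are powers of $3$ not smaller than $1$.

The centers of a cell $X$ and of its parent are at distance at most $r(X)$. Hence, within $\mathcal X$, parents have strictly smaller keys, and parents of admissible cells are admissible. This gives the following property.

**(P)** *A run that divides $X$ has also divided every $Y\in\mathcal X$ that is admissible for it and precedes $X$ in its order.*

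Otherwise, $Y$ or one of its ancestors would have been selected instead of $X$.

Let $u$ be a 1-Lipschitz function on these centers, with values in $[0,1]$. Its *level* $s(X)$ is the least integer $s\ge0$ with $u(X)\le3^sr(X)$. Thus $s(X)\le k(X)<K$. Put $\nu(X)=k(X)-s(X)$.

If $Z$ is the ancestor $i\ge1$ generations above $X$, then $|u(Z)-u(X)|\le r(Z)/2$. Therefore
$$s(X)-i-1\le s(Z)\le(s(X)-i+1)^+.\tag{6}$$
In particular, $s(Z)\le s(X)$, and $|\nu(Z)-\nu(X)|\le1$ when $i\le s(X)$. A cell with a high level thus has a long chain of ancestors, each of which nearly determines its value of $\nu$.

**Proposition 5** *Consider $d\le p+1$ such functions, with level vector $s=(s_1,\dots,s_d)$. Let $\mathcal Y\subseteq\mathcal X$ carry a total order $\preceq$ along which depth is nondecreasing. Suppose that, for every $X\in\mathcal Y$, the number of cells $Z$ satisfying*
$$s(Z)\le s(X),\qquad Z\supseteq Y\ \text{ for some }Y\in\mathcal Y\text{ with }Y\preceq X\tag{7}$$
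*is $\lesssim K$. Then $|\mathcal Y|\lesssim K^{\gamma_{d+1}}\log^dK$.*

**Proof.** At the cost of a factor $\lesssim\log^dK$, we may fix powers of two $S_j\le K$ with $S_j\le1+s_j<2S_j$ on $\mathcal Y$. Relabel so that $S_1\ge\dots\ge S_d$. Put $S_{d+1}=1$ and $z_j=1-\log_KS_j$.

By Proposition 4, some splitting of $\{1,\dots,d+1\}$ has cost at most $\gamma_{d+1}$. We subdivide $\mathcal Y$ block by block. Before the block $\{l'+1,\dots,l\}$ is treated, $\nu_1,\dots,\nu_{l'}$ are constant on each current subfamily.

Let $l\le d$ and $\beta=\max\{1,S_l/4\}$. Split a subfamily according to the values $\lfloor s_j/\beta\rfloor$, $j>l'$. This gives $\lesssim\prod_{l'<j\le l}(S_j/S_l)$ parts. We claim that $(\nu_{l'+1},\dots,\nu_l)$ takes $\lesssim K/S_l$ values on each part.

If $S_l<4$, this vector is determined by the depth, and the claim is clear. Otherwise, let $X$ be the last member of the part and let $Y$ be any member. Since $s_l(Y)\ge2\beta$, the ancestors $Z$ lying $\beta,\dots,2\beta-1$ generations above $Y$ exist. They satisfy (7):

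- for $j\le l'$, constancy of $\nu_j$ gives $s_j(Z)\le s_j(Y)\le s_j(X)$;
- for $j>l'$, (6) gives $s_j(Z)\le(s_j(Y)-\beta+1)^+\le s_j(X)$.

Each value of the vector thus supplies $\beta$ cells satisfying (7). By (6), one such cell serves at most $3^d$ values. The claim follows, and we split each part by these values.

For the last block, split by $s_{l'+1},\dots,s_d$. On each resulting part, $Y\preceq X$ implies $s(Y)\le s(X)$. So each part has $\lesssim K$ members.

Every block has contributed a factor
$$\lesssim\frac K{S_l}\prod_{l'<j\le l}\frac{S_j}{S_l},$$
which is $K$ raised to the cost of the block. Multiplying these factors proves the result. $\square$

**Proposition 6** *We have $|\mathcal X|\lesssim K^{e_p}\log^{p+2}K$.*

**Proof.** Let $s_1,\dots,s_p$ be the levels of $v_1,\dots,v_p$. A cell of $\mathcal X$ is admissible for $\lambda$ exactly when $3^{s_j}\le\lambda_j$ for $j=1,\dots,p$. For each $X\in\mathcal X$, fix a run that divides it, and let $t(X)$ be its key in that run.

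If $p\ge1$, group the cells according to

- an index $j$ of a largest level;
- the power of two $S$ with $S\le1+s_j<2S$;
- the values $\lfloor s_i/\beta\rfloor$, $i=1,\dots,p$, where $\beta=\max\{1,S/4\}$.

There are $\lesssim\log K$ groups. If $p=0$, use a single group.

Fix a group, and let $X_0$ maximize $t(X)$ in it. Let $\mathcal Y_1$ consist of its cells with $f(X)\le t(X_0)$, and $\mathcal Y_2$ of its other cells.

*The family $\mathcal Y_1$.* In the run of $X_0$, the cells of $\mathcal Y_1$ and their ancestors have keys below $t(X_0)$. If $p=0$, property (P) gives $|\mathcal Y_1|\le K$.

For $p\ge1$, we claim that the pair $(k,s_j)$ takes at most $3K$ values on $\mathcal Y_1$. This is clear if $S<4$, since $s_j$ is then constant. Otherwise, consider the ancestors $\beta,\dots,2\beta-1$ generations above a member. By (6) they are admissible for the run of $X_0$, so that run divides them. As in the previous proof, $\nu_j$ takes at most $3K/\beta$ values. Since $s_j$ takes at most $\beta$ values, the claim follows.

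Fix $(k,s_j)$, and order the corresponding cells by $f$ and the tie-breaking rule. All runs agree with this order. By (P) and (6), Proposition 5 applies with the other $p-1$ functions. Hence
$$|\mathcal Y_1|\lesssim K^{1+\gamma_p}\log^{p-1}K.$$

*The family $\mathcal Y_2$.* Here we treat the objective as a further constraint. Put
$$\bar t=\max\Big\{t(X_0),\ \min_{X\in\mathcal X}f(X)\Big\},\qquad u=(f-\bar t)^+.$$
Then $u$ is 1-Lipschitz, with values in $[0,1]$. Order $\mathcal Y_2$ by depth, and use the $p+1$ functions $u,v_1,\dots,v_p$.

Let $X\in\mathcal Y_2$, let $\lambda$ be the trial vector of its run, and let $Z$ satisfy (7). Then $Z$ is admissible for $\lambda$, and $r(Z)\ge r(X)$. From $t(X)\le\bar t\le f(X)$ we get $u(X)\le\lambda_0r(X)$. Comparing levels gives $u(Z)\le\lambda_0r(Z)$. Consequently
$$f(Z)\le f(X)+\lambda_0r(Z)\le t(X)+2\lambda_0r(Z).$$
If $Z\ne\mathcal D$, its parent has key at most $f(Z)+r(Z)/2-3\lambda_0r(Z)<t(X)$. By (P), the run divides this parent. There are therefore at most $3^nK+1$ such cells $Z$, and Proposition 5 gives
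$$|\mathcal Y_2|\lesssim K^{\gamma_{p+2}}\log^{p+1}K.$$
Summing over the groups completes the proof. $\square$

**Proof of Theorem 1 i).** By Propositions 1–3, a $2\delta$-solution is evaluated with a budget $K\lesssim N$. By Propositions 3 and 6, the budget $K$ costs
$$\lesssim\min\{K^{e_p}\log^{p+3}K,\ KH^{p+1}\}$$
evaluations. It remains to sum over the doubling budgets. $\square$

## 4 Lower bounds

We use the standard hidden-well argument. Consider $M$ instances with the same $\delta$ and the same known constants. Suppose that each coincides with common reference functions outside its own open cube, called its *well*. Suppose also that the wells are disjoint, and that each contains all $2\delta$-solutions of its instance.

Fix the random choices of a method and run it on the reference functions. On any of the instances, it behaves in the same way until it enters the corresponding well. Different wells are first entered at different times, or never. By averaging, some instance satisfies
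$$\mathbb E\,T\ge M/2.\tag{8}$$

All constraint functions below are nonnegative, so they may be read as equalities or as inequalities. Unused constraints are identically zero, with known constant $1$. A *plateau* of width $\rho$ is a cube of side $4G\rho$, split into $G^n$ wells of side $4\rho$. The integer $G$ is specified in each construction.

### 4.1 The polynomial price

We prove Theorem 1 ii) for $1\le p<m$. We build at least $R^{\gamma_p}$ plateaus with at least $R$ wells each. Knowledge of the constants will exclude all but one plateau at total cost $\lesssim R\log R$.

**Labels.** Take $z_j$ and $l(i)$ from Proposition 4 with $d=p$, and put $z_0=0$, $l(0)=p$. For a large integer $R$, define
$$n_j=\lceil R^{z_j-z_{j-1}}\rceil,\qquad W_p=4,\qquad W_{j-1}=4n_jW_j\quad(1\le j\le p).$$
Then $W_j\lesssim R^{1-z_j}$.

A *label* is an array $b=(b_{ij})_{0\le i<j\le p}$, with $b_{ij}\in\{0,\dots,n_j-1\}$ if $j\le l(i)$, and $b_{ij}=0$ otherwise. By (4), there are at least $R^{\gamma_p}$ labels. To a label we associate $\sigma_0=0$ and
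$$\sigma_j=\sigma_{j-1}+\tfrac12W_{j-1}+b_{0j}W_j\quad(1\le j\le p),$$
$$\nu_i=\sigma_i+\tfrac12W_i-1-2\sum_{j>i}b_{ij}W_j\quad(1\le i<p).$$
Superscripts indicate the label when needed. The intervals $[\sigma_j,\sigma_j+W_j]$ are nested. Moreover,
$$2\sum_{j>i}(n_j-1)W_j\le\tfrac12W_i-8\qquad(i<p).\tag{9}$$
Hence $\sigma_1<\nu_1<\sigma_2<\dots<\nu_{p-1}<\sigma_p$. We call these integers the *marks* of $b$.

By (9), $\nu_i-\sigma_i$ determines row $i$ of $b$. So the marks determine $b$, and the marks before $\sigma_j$ determine $B_j=\sum_{1\le i<j}b_{ij}$.

**Reference functions.** Put $q=100pR$ and $G=\lceil R^{1/n}\rceil$. Let $C_b$ be the plateau of width $\rho_b=q^{-\sigma_p-2}$ centered at
$$x_b=\Big(\sum_{\tau\text{ a mark of }b}q^{-\tau},\ \tfrac12,\dots,\tfrac12\Big).$$
Its side is at most $q^{-\sigma_p-1}/25$, so it lies in $\mathcal D$. Define
$$\varphi_b=\sum_{j=1}^p(2-B_j/q)\,q^{-\sigma_j}.$$
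All coefficients in this sum lie in $[1,2]$.

For $a\ne b$, let $\tau$ be the smallest integer that is a mark of exactly one of them. Then $\tau\le\min\{\sigma_p^a,\sigma_p^b\}$, and
$$\operatorname{dist}(C_a,C_b)\ge q^{-\tau}/2,\qquad|\varphi_a-\varphi_b|\le3q^{-\tau},\qquad|q^{-\nu_i^a}-q^{-\nu_i^b}|\le q^{-\tau}.$$
Set $\nu_p=0$ for every label; this is not a mark. The functions
$$F_0(x)=\min_b\{\varphi_b+6\operatorname{dist}(x,C_b)\},\qquad F_i(x)=\min_b\{q^{-\nu_i^b}+6\operatorname{dist}(x,C_b)\}\quad(1\le i\le p)$$
are 6-Lipschitz. By the last inequalities, they equal $\varphi_b$ and $q^{-\nu_i^b}$ on $C_b$. Let $d(x)$ be the distance from $x$ to the union of the plateaus.

**Instances.** Choose a label $a$ and the center $y$ of a well in $C_a$. Put
$$f=F_0,\qquad g_i(x)=\min\{F_i(x),L_i\|x-y\|\}\quad(1\le i\le p),\qquad g_{p+1}=d,$$
with
$$L_0=6,\qquad L_i=q^{-\nu_i^a}/\rho_a,\qquad L_{p+1}=1,\qquad\delta=q^{-W_0-3}.$$
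Since $L_i\ge6$ for $1\le i\le p$, these constants are valid, and $g_i(x)=F_i(x)$ whenever $\|x-y\|\ge\rho_a$.

The only feasible point is $y$, so $f^*=\varphi_a$. Outside the well, $g_p\ge1>2L_p\delta$. Thus (8) applies with $M\ge R^{1+\gamma_p}$. We now prove that $N\lesssim R\log R$, using Proposition 1 ii).

**Excluding the other plateaus.** Let $b\ne a$. Let $j$ be the first column in which the labels differ, and put $\sigma=\sigma_j^b$. We claim that
$$\Delta^*\ge\eta:=q^{-\sigma-1}/12\qquad\text{on }C_b.\tag{10}$$
The first $j-1$ terms of $\varphi_a$ and $\varphi_b$ agree, and $\sigma_p^a+4\le\sigma_j^a+W_j$. There are four cases.

1. If $b_{0j}>a_{0j}$, then $\sigma\ge\sigma_p^a+4$. On $C_b$ we have $g_p/L_p=\rho_a\ge q^{-\sigma}$.
2. If $b_{0j}<a_{0j}$, then $\varphi_b-\varphi_a\ge q^{-\sigma}-3q^{-\sigma-4}\ge6\eta$.
3. If $b_{0j}=a_{0j}$ and $B_j^b<B_j^a$, then $\varphi_b-\varphi_a\ge q^{-\sigma-1}-3q^{-\sigma-2}\ge6\eta$.
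4. Otherwise $b_{0j}=a_{0j}$, and $b_{ij}>a_{ij}$ for some $1\le i<j$. By (9), $\nu_i^a-\nu_i^b\ge W_j$. On $C_b$ we get $g_i/L_i\ge q^{W_j}\rho_a\ge q^{-\sigma}$.

This proves (10).

Now let $C_b$ be a nearest plateau to a point $x$. Since $\Delta^*$ is 1-Lipschitz and $C_b$ lies within distance $\eta$ of $x_b$,
$$\Delta^*(x)\ge\max\{d(x),\eta-d(x)\}\ge(\|x-x_b\|+\eta)/5.$$
Let $k\in\{0,\dots,\sigma\}$ be the largest integer with $\|x-x_b\|\le q^{-k}$. Obtain $\xi$ from $x_b$ by dropping the marks greater than $k$. Since $\|x_b-\xi\|\le2q^{-k-1}$, we have
$$\|x-\xi\|\le2q^{-k},\qquad\Delta^*(x)\gtrsim\|x-\xi\|+q^{-k-1}.$$
So all the points $x$ that produce one pair $(k,\xi)$ together contribute $\lesssim\log q$ to $\int(\Delta^*)^{-n}$.

To count the pairs, let $h<j$ be the largest index with $\sigma_h^a\le k$. Then
$$\sigma_h^a\le k\le\sigma_{h+1}^b\le\sigma_h^a+W_h.$$
Given $h$ and $k$, the point $\xi$ is determined by the first $2h$ marks of $b$ and by whether $k=\sigma_{h+1}^b$. The first $h$ columns of $b$ are those of $a$. These marks therefore depend only on the entries $b_{ij'}$ with $1\le i\le h<j'\le l(i)$. By (4), the number of choices for these entries is
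$$\lesssim R^{\sum_{i=1}^h(z_{l(i)}-z_h)^+}=R^{z_h}.$$
Altogether there are $\lesssim\sum_{h<p}R^{z_h}W_h\lesssim R$ pairs.

**The remaining plateau.** Consider the points to which $C_a$ is nearest. Within distance $\rho_a$ of $y$, we have $\Delta^*\ge\max\{\delta,\|x-y\|\}$. Elsewhere in the concentric double of $C_a$, we have $\Delta^*\ge\rho_a$. Outside that double, $\Delta^*\ge d(x)\ge\|x-x_a\|/2$. These points contribute $\lesssim G^n+\log(1/\delta)\lesssim R\log R$.

Hence $N\lesssim R\log R$ for all the instances. Choosing $R$ as a small multiple of $N_0/\log N_0$ proves the assertion. $\square$

### 4.2 The remaining cases

**Proof of Theorem 1 iii).** Put $J=\lfloor c\log(1/\delta)\rfloor$, with $c=c(n,p)>0$ small, and let $G\le9^J$. For $b=(b_0,\dots,b_p)\in\{1,\dots,J\}^{p+1}$, put
$$|b|=\sum_jb_j,\qquad\rho_b=3^{|b|}\delta,\qquad u_j^b=3^{b_j}\rho_b.$$
Place plateaus $C_b$ of width $\rho_b$ at the centers of distinct cubes of a regular partition of $\mathcal D$ with mesh $J^{-p-1}$. For small $c$, all plateau sides and all $u_j^b$ are at most $\sqrt\delta$. Define
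$$F_j(x)=\min_b\{u_j^b+\operatorname{dist}(x,C_b)\}\qquad(0\le j\le p).$$
For small $\delta$, we have $F_j\ge u_j^b$ on the double of $C_b$, with equality on $C_b$.

For the center $y$ of a well in $C_a$, put $L_j=3^{a_j}$ and consider
$$\min\{F_j(x),\ L_j(\|x-y\|-\rho_a)\}.$$
Let $f$ be this function for $j=0$, and let $g_j$ be its positive part for $1\le j\le p$. These functions equal $F_j$ outside the well. The point $y$ is optimal, with $f^*=-L_0\rho_a$. Every $2\delta$-solution has a negative objective value, and so lies in the well. Thus (8) applies with $M=J^{p+1}G^n$.

Everywhere, $\Delta^*\ge\delta+\min\{\rho_a,\|x-y\|\}$. So the well contributes $\lesssim J$ to $\int(\Delta^*)^{-n}$. On the double of $C_b$, outside the well,
$$\Delta^*\ge\rho_b3^{\kappa(b)},\qquad\kappa(b)=\max\{|a|-|b|,\ b_0-a_0,\dots,b_p-a_p\}.$$
The $p+2$ numbers in this maximum sum to zero, so $\kappa(b)\ge\|b-a\|/(p+1)$. The doubled plateaus therefore contribute $\lesssim G^n\sum_b3^{-n\kappa(b)}\lesssim G^n$.

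On the rest of $\mathcal D$ we have $\Delta^*\ge3^{-J}d$, where $d$ is again the distance to the plateaus. There $d(x)$ is at least half the distance from $x$ to the center of a nearest plateau, and at least $\delta$. The integral of $d^{-n}$ over this region is thus $\lesssim J^{p+2}$.

With $G=9^J$ we obtain $N\lesssim G^n$. Then (8) gives $\mathbb E\,T\gtrsim NJ^{p+1}$. $\square$

**Proof of Theorem 1 ii) for $p=0$.** Use the last construction, with the constraint $g_1=d$ and the known constant $L_1=1$. Now $\Delta^*\ge d$, so $N\lesssim G^n+J^2$. With $G=\lceil J^{2/n}\rceil$, we get $N\lesssim J^2$ and $M\ge J^3$. Choose $\delta$ so that $J^2$ is a small multiple of $N_0$. $\square$

**Proof of Theorem 1 ii) for $p=m=1$.** Let $G=\lceil R^{1/n}\rceil$ and $\delta=2^{-R}/(12G)$. Use the plateaus $[2^{-k},2^{1-k}]^n$, $k=1,\dots,R$, whose widths are $\rho_k=2^{-k}/(4G)\ge3\delta$. For the center $y$ of a well in the $k$-th plateau, put
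$$f(x)=\|x\|,\qquad g_1(x)=\min\{1,\|x-y\|/\rho_k\},\qquad L=(1,1/\rho_k).$$
Then (8) applies with $M\ge R^2$.

If $\|x\|\ge2^{2-k}$, then $\Delta^*\ge\|x\|/2$. Within distance $\rho_k$ of $y$, we have $\Delta^*\ge\max\{\delta/2,\|x-y\|\}$. Elsewhere $\Delta^*\ge\rho_k$. Hence $N\lesssim k+\log(1/\delta)+G^n\lesssim R$. Choose $R$ as a small multiple of $N_0$. $\square$

## 5 Aggregating the constraints

The algorithms of [4, Section 3] observe the constraints only through $w$. Our last result shows that no method of this kind has a guarantee polynomial in $N$.

**Proposition 7** *Let $p=m=2$, and let $w=\|(v_1,v_2)\|_*$ for a fixed norm $\|\cdot\|_*$ on $\mathbb R^2$. For every method that observes only $(f,w)$, and every $\delta\le1/6$, some instance satisfies*
$$N\lesssim\log(1/\delta),\qquad\mathbb E\,T\gtrsim\delta^{-n}.$$

**Proof.** Choose $\alpha>0$ with $\|(2\alpha,0)\|_*=1$. For $|u|<2\alpha$, let $\psi(u)>0$ satisfy $\|(u,\psi(u))\|_*=1$. This function is concave, hence Lipschitz on $[0,\alpha]$. For $y\in\mathcal D$, put
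$$f=0,\qquad g_1(x)=\alpha\|x-y\|,\qquad g_2(x)=\min\Big\{1,\frac{\|x-y\|}{3\delta}\Big\}\,\psi\big(\alpha\max\{3\delta,\|x-y\|\}\big).$$
Take $L_0=1$, $L_1=\alpha$ and any valid $L_2$. Then $\Delta^*\ge\max\{\delta,\|x-y\|\}$, so $N\lesssim\log(1/\delta)$.

On the other hand, $(f,w)=(0,1)$ whenever $\|x-y\|\ge3\delta$, and every $2\delta$-solution is within distance $2\delta$ of $y$. The argument for (8), with $\lfloor1/(6\delta)\rfloor^n$ disjoint wells, gives the result. $\square$

On these instances, Theorem 1 gives $T\le(\log(1/\delta))^{5/2+o(1)}$ for the algorithm of Section 3.

## 6 Conclusions

For fixed $n$ and $p$, we have determined the worst-case overhead caused by unknown Lipschitz constants as a function of the resolution. As a function of the certificate size, we have determined it up to logarithmic factors when $p<m$ or $p=m=1$. A polynomial guarantee is obtained by treating the constraints separately and sharing evaluations. It is impossible for methods that see only a fixed norm of the violations.

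For $p=m\ge2$, the exact exponent in $[e_{m-1},e_m]$ remains open. The bounds are uniform over instances, and the hard problems vary with $N$ and $\delta$; they do not describe the limit $\delta\to0$ on one fixed problem. Our constants grow exponentially with $n$, and we make no claim about numerical performance. Combining the method with the local searches of [4] is a natural next step.

## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, 34, 2021.

[2] P.L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Algorithmic Learning Theory*, 2019.

[3] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

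[4] G. Di Pillo, G. Liuzzi, S. Lucidi, V. Piccialli, and F. Rinaldi. A DIRECT-type approach for derivative-free constrained global optimization. *Computational Optimization and Applications*, 65:361–397, 2016.

[5] G. Di Pillo, S. Lucidi, and F. Rinaldi. An approach to constrained global optimization based on exact penalty functions. *Journal of Global Optimization*, 54:251–260, 2012.

[6] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *Advances in Neural Information Processing Systems*, 28, 2015.

[7] P. Hansen, B. Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16:334–350, 1991.

[8] D.R. Jones. The DIRECT global optimization algorithm. In *Encyclopedia of Optimization*, pages 431–440. Kluwer, 2001.

[9] D.R. Jones, C.D. Perttunen, and B.E. Stuckman. Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79:157–181, 1993.

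[10] R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

[11] E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[12] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems*, 24, 2011.

[13] R.G. Strongin and Ya.D. Sergeyev. *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*. Kluwer, 2000.

[14] H.M. Wagner and T.M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.

[15] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
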